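Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# THE RATE 1/n FOR CYCLIC BREGMAN PROJECTIONS WITH A STRONGLY CONVEX KERNEL: A SHARP LOGARITHMIC CONDITION ON THE HESSIAN

**Abstract.** We give Bregman's theorem on cyclic relaxation a rate of optimal order. Take $m\ge2$ closed convex sets in a Hilbert space, with a common point in the open domain of the kernel. Suppose that, on a convex set containing the relevant level set, the Hessian of the kernel is bounded, is uniformly positive, and has modulus of continuity $O(\ln^{-a}(1/r))$. If $a>1-1/m$, the squared distance from the $n$-th iterate to each set is at most $C/n$, where $C$ depends neither on the shape of the sets nor on the dimension. If $a\le1-1/m$, this can fail even for linear subspaces.

---

Throughout, $H$ is a real Hilbert space, $S\subset H$ is open and convex, and $f$ is a convex, twice Fréchet differentiable function on $S$ with gradient $g$. Put

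$$D(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle .$$

Fix closed convex sets $A_1,\dots,A_m$ ($m\ge2$), a point $z\in S$ lying in all of them, a point $x_0\in S$, and a number $L\ge D(z,x_0)$. We impose the following conditions, in which $\mu,\Lambda,a>0$.

(I). For every $y\in S$ and every $i$, the function $D(\cdot,y)$ attains its minimum on $A_i\cap S$.

(II). On some convex set $T\subset S$ containing $\{x\in S: D(z,x)\le D(z,x_0)\}$ we have $\mu I\le f''\le\Lambda I$.

(III). For distinct $x,y\in T$,
$$\|f''(x)-f''(y)\|\le\Lambda\,\ln^{-a}\bigl(e+1/|x-y|\bigr).$$

The **relaxation sequence** is defined by letting $x_n$ minimize $D(\cdot,x_{n-1})$ on $A_i\cap S$, where $i\equiv n \pmod m$.

Bregman (⁽¹⁾, Theorem 1) proved, for an axiomatically defined class of functions $D$, that the limit points of this sequence belong to all the sets. His argument gives $\sum D(x_n,x_{n-1})<\infty$. This bounds the smallest of the first $n$ steps by $C/n$, but gives no rate for the $n$-th step, because the steps need not decrease. We prove the bound $C/n$ for every step when $a>1-1/m$ (Theorem 1), and show that this range of $a$ is exact (Theorem 2). Earlier rates are discussed in the examples at the end.

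We group the steps into cycles. For $t\ge1$ put $x_{t,i}=x_{(t-1)m+i}$ ($0\le i\le m$), and for $t\ge0$ put $X_t=x_{tm}$. Let $W_t,V_t\in H^m$ have the components

$$w_{t,i}=x_{t,i-1}-x_{t,i},\qquad v_{t,i}=g(x_{t,i-1})-g(x_{t,i})\qquad(1\le i\le m).$$

On the Hilbert space $H^m$ consider the bilinear form

$$b(V,W)=-\sum_{i<l}\langle v_i,w_l\rangle,\qquad |b(V,W)|\le m|V||W|.$$

The letters $C,c$ denote positive constants depending only on $m,a,\mu,\Lambda,L$.

**Lemma 1.** *All $x_n$ lie in $T$, and $\sum_t|W_t|^2\le2L/\mu$. For all $s,t\ge1$,*

$$D(X_s,X_t)-D(X_s,X_{t-1})+D(X_t,X_{t-1})\le b(V_t,W_s-W_t).\tag{1}$$

**Proof.** Minimality gives $\langle v_{t,i},y-x_{t,i}\rangle\le0$ for $y\in A_i\cap S$. We also have the identity

$$\langle g(x)-g(x'),y-x'\rangle=D(y,x')-D(y,x)+D(x',x).\tag{2}$$

Taking $y=z$ gives Bregman's inequality $D(z,x_n)+D(x_n,x_{n-1})\le D(z,x_{n-1})$. With (II), this proves the first two assertions.

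Now take $y=x_{s,i}$ and sum over $i$. Since $x_{t,i}=X_t+\sum_{l>i}w_{t,l}$, we obtain

$$\langle g(X_{t-1})-g(X_t),X_s-X_t\rangle-b(V_t,W_s-W_t)\le0 .$$

By (2), this is (1). ∎

Fix a cycle $N\ge4$. Until the end of the proof of Theorem 1 we give $H$ the inner product $\langle f''(X_N)\,\cdot,\cdot\rangle$ and take gradients with respect to it. This changes neither $D$ nor the sequence. The norm and the constants in (II) and (III) change only by factors between $c$ and $C$. We now have $f''(X_N)=I$. For $1\le h\le N$ put

$$J_h=\{N-h+1,\dots,N\},\qquad G(h)=\sum_{t\in J_h}|W_t|^2 .$$

The next lemma compares the iterates with an earlier iterate, as in ⁽²⁾, and uses Widman's hole-filling device from elliptic regularity theory (see ⁽³⁾).

**Lemma 2.** *For $2h\le N$, $t\in J_h$ and $0\le i\le m$,*

$$|x_{t,i}-X_N|^2\le CG(2h)\le C(h/N)^{c}.$$

**Proof.** Choose $s\in J_{2h}\setminus J_h$ with $h|W_s|^2\le G(2h)-G(h)$. Summing (2) over the steps of cycle $t$, with $y=X_t$, gives

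$$b(V_t,W_t)+D(X_t,X_{t-1})=\sum_iD(x_{t,i},x_{t,i-1})\ge c|W_t|^2 .$$

Since $|V_t|\le C|W_t|$, inequality (1) yields

$$D(X_s,X_t)-D(X_s,X_{t-1})+c|W_t|^2\le C|W_s|^2 .$$

Hence, for $s\le q\le N$,

$$|X_q-X_s|^2+\sum_{s<t\le q}|W_t|^2\le C\bigl(G(2h)-G(h)\bigr).$$

Together with $|x_{t,i}-X_t|^2\le m|W_t|^2$, this proves the first inequality. For $q=N$ it gives $G(h)\le\frac C{C+1}G(2h)$. Iterating and using $G(N)\le C$, we obtain the second. ∎

Let $\omega(h)$ be the supremum of $\|f''-I\|$ on the convex hull of the points $x_{t,i}$ with $t\in J_h$, $0\le i\le m$. Let $\overline W(h)$ be the mean of $W_t$ over $J_h$. Define $\rho(h),E(h)\ge0$ by

$$\rho(h)^2=\frac{G(h)}h,\qquad E(h)^2=\frac1h\max_{N-h\le t\le N}|X_t-X_N|^2+\frac1h\sum_{t\in J_h}|W_t-\overline W(h)|^2 .$$

We estimate $E$ by freezing the Hessian, on the pattern of Campanato's method ⁽³⁾. Put $\sigma(s,t)=\sum_i\langle w_{t,i},x_{s,i}-x_{t,i}\rangle$. Then

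$$\sigma(s,t)=\tfrac12\bigl(|X_s-X_t|^2-|X_s-X_{t-1}|^2+|X_t-X_{t-1}|^2\bigr)-b(W_t,W_s-W_t),\tag{3}$$

$$\sigma(s,t)+\sigma(t,s)=\tfrac12\bigl(|X_s-X_t|^2-|X_{s-1}-X_{t-1}|^2+|W_s-W_t|^2\bigr).\tag{4}$$

Identity (3) is the computation of Lemma 1 for the kernel $|x|^2/2$. For (4), observe that its left side equals $\sum_i\langle y_i-y_{i-1},y_i\rangle$ with $y_i=x_{s,i}-x_{t,i}$.

**Lemma 3.** *There is an integer $B$, $16\le B\le C$, such that for every multiple $h\le N$ of $B$,*

$$E(h/B)^2\le\tfrac18E(h)^2+C\,\omega(h)E(h)\bigl(E(h)+\rho(h)\bigr).$$

**Proof.** We omit the argument $h$ and renumber the cycles so that $J_h=\{1,\dots,h\}$. Put $\ell=2h/B\le h/8$. Until the last line, the constants do not depend on $B$.

On the convex hull in question, $\bigl|D(x,y)-\frac12|x-y|^2\bigr|\le\frac\omega2|x-y|^2$. Also $|V_t-W_t|\le\omega|W_t|$. The vectors $X_{t-1}-X_t=\sum_iw_{t,i}$ have mean $(X_0-X_h)/h$, so $\sum_t|X_t-X_{t-1}|^2\le ChE^2$. Sum (1) and (3) over $t$ in an interval $J\subset J_h$ and compare the results. For $s\in J_h$ we obtain

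$$\sum_{t\in J}\sigma(s,t)\le e_s:=C\omega\Bigl(hE^2+\sum_{t=1}^h|W_t||W_s-W_t|\Bigr).\tag{5}$$

By the Cauchy–Schwarz inequality, $\sum_se_s\le h^2\eta$, where $\eta=C\omega E(E+\rho)$. We use (5) in three ways.

First, let $p\ge0$ and $p+\ell\le q\le h$. Sum $\sigma(s,t)$ over $p<s,t\le q$, $|s-t|\le\ell$. By (4) and (5),

$$\sum_{r=1}^{\ell}\Bigl(|X_q-X_{q-r}|^2+\sum_{t=p+1}^{q-r}|W_{t+r}-W_t|^2\Bigr)\le Q_p+2h^2\eta,\tag{6}$$

where $Q_p=\sum_{r=1}^\ell|X_{p+r}-X_p|^2$.

Second, put $\lambda_s=b(\overline W,W_s-\overline W)$. Then

$$\sum_{t=1}^hb(W_t,W_s-W_t)=h\lambda_s-\sum_{t=1}^hb(W_t-\overline W,W_t-\overline W).$$

So (3) and (5), with $J=J_h$, give $-h\lambda_s\le e_s+ChE^2$. Since $\sum_s\lambda_s=0$, it follows that

$$\sum_s|\lambda_s|\le Ch(E^2+\eta).\tag{7}$$

Third, take $s=p$ and $J=\{p+1,\dots,p+r\}$, where $1\le p\le h-\ell$ and $r\le\ell$. Then (3) and (5) give

$$\tfrac12|X_{p+r}-X_p|^2\le e_p+\sum_{u=1}^r\bigl(\lambda_p-\lambda_{p+u}+m|W_{p+u}-\overline W|\,|W_{p+u}-W_p|\bigr).\tag{8}$$

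For integer $p$ let $\chi_p=\max\{0,\min(p,h-2\ell-p)\}$, and put

$$Q=\sum_p\chi_pQ_p,\qquad P=\sum_p\sum_{u=1}^\ell\chi_p^2|W_{p+u}-W_p|^2 .$$

Since $|\chi_{p+1}-\chi_p|\le1$, we have $\sum_p\chi_p(\lambda_p-\lambda_{p+u})\le u\sum_s|\lambda_s|$. Multiply (8) by $\chi_p$ and sum over $p$ and $r$. By (7),

$$\tfrac12Q\le Ch^4\eta+C\ell^3hE^2+m\ell\,(\ell hE^2)^{1/2}P^{1/2}\le Ch^4\eta+C\ell^3hE^2+\tfrac1{16}P.$$

Moreover, $\chi_p^2\le1+2\chi_p(\chi_p-1)\le1+4\sum_{p'<p}\chi_{p'}$. Hence (6), with $q=h$, gives

$$P\le4\ell hE^2+4Q+8h^4\eta .$$

Therefore $Q\le C\ell^3hE^2+Ch^4\eta$. As $\sum\chi_p\ge ch^2$, some $p\le h-2\ell$ satisfies

$$Q_p\le C\ell^3E^2/h+Ch^2\eta .$$

Apply (6) with this $p$. For $h-\ell/2\le q\le h$, the intervals $[q-\ell,q-1]$ and $[h-\ell,h-1]$ share at least $\ell/2$ integers. The triangle inequality then gives $\ell|X_q-X_h|^2\le8(Q_p+2h^2\eta)$. Next, (6) with $q=h$ bounds the sum of $|W_s-W_t|^2$ over the pairs $s<t$ in the last $\ell/2$ cycles. That sum equals $(\ell/2)\sum_t|W_t-\overline W(\ell/2)|^2$, taken over the same cycles. Consequently

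$$E(h/B)^2\le C\ell^{-2}(Q_p+h^2\eta)\le CB^{-1}E^2+CB^2\eta .$$

It remains to take $B$ large. ∎

The number $m$ enters the threshold through the following computation. Call an element of $H^m$ **closed** if its components add up to zero. For a complex Hilbert space, define $b$ by the same formula, with the inner product linear in its first argument. Let $\zeta=e^{2\pi\mathrm i/m}$. Every closed element can be written as $\xi=\bigl(\sum_{r=1}^{m-1}\zeta^{rj}y_r\bigr)_{j=1}^m$. Summing geometric progressions, we find

$$b(\xi,\xi')=m\sum_{r=1}^{m-1}\frac{\langle y_r,y_r'\rangle}{1-\zeta^r},\qquad\frac1{1-\zeta^r}=\frac12+\frac{\mathrm i}2\cot\frac{\pi r}m.\tag{9}$$

Thus, for closed $\xi\neq0$, we have $\operatorname{Re}b(\xi,\xi)=|\xi|^2/2$ and $|\arg b(\xi,\xi)|\le\pi/2-\pi/m$.

**Lemma 4.** *Let $\xi_1,\dots,\xi_K\in H^m$ be closed, and suppose that*

$$\sum_{k\le j\le j'\le l}b(\xi_j,\xi_{j'})\le\varepsilon^2(l-k+1)\qquad(1\le k\le l\le K).$$

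*If $1-2/m<\beta<1$, then $|\xi_1+\dots+\xi_K|^2\le C_{m,\beta}\,\varepsilon^2K^{1+\beta}$.*

**Proof.** Write $(1-w)^{\beta-1}=\sum_{d\ge0}\varphi_dw^d$. Here $\varphi_0=1$ and $\varphi_d-\varphi_{d+1}=\beta\varphi_d/(d+1)$, so the sequence $\varphi_d$ is convex and decreases to zero. Hence

$$\varphi_d=\sum_{n>d}(n-d)\kappa_n,\qquad\kappa_n=\varphi_{n-1}-2\varphi_n+\varphi_{n+1}\ge0 .$$

A pair $j\le j'$ lies in exactly $(n-j'+j)_+$ intervals of $n$ consecutive integers. Apply the hypothesis to the intersection of each such interval with $[1,K]$, multiply by $\kappa_n$, and sum. This gives

$$\sum_{j\le j'}\varphi_{j'-j}\,b(\xi_j,\xi_{j'})\le\varepsilon^2K\sum_nn\kappa_n=\varepsilon^2K .$$

Complexify $H$ and put $\hat\xi(\theta)=\sum_j\xi_je^{\mathrm ij\theta}$. The left side equals

$$\frac1{2\pi}\int_{-\pi}^\pi(1-e^{\mathrm i\theta})^{\beta-1}\,b(\hat\xi(\theta),\hat\xi(\theta))\,d\theta .$$

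By (9), the argument of the integrand is at most $(1-\beta)\pi/2+\pi/2-\pi/m<\pi/2$ in absolute value. Taking real parts, we obtain

$$\int_{-\pi}^\pi|\theta|^{\beta-1}|\hat\xi(\theta)|^2\,d\theta\le C_{m,\beta}\,\varepsilon^2K.$$

Finally, $\sum_j\xi_j=\frac1{2\pi}\int\hat\xi(\theta)\sum_{j=1}^Ke^{-\mathrm ij\theta}\,d\theta$. The exponential sum is at most $\min(K,\pi/|\theta|)$ in modulus, and $\int|\theta|^{1-\beta}\min(K,\pi/|\theta|)^2d\theta\le C_\beta K^\beta$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 1.** *Suppose that (I)–(III) hold with $a>1-1/m$. Then for all $n\ge1$*

$$D(x_n,x_{n-1})+\max_i\operatorname{dist}(x_n,A_i)^2\le\frac Cn,$$

*where $C$ depends only on $m,a,\mu,\Lambda,L$. For each individual relaxation sequence the left side is $o(1/n)$.*

**Proof.** If $x_n=x_{N,j}$ with $1\le j\le m$, the left side is at most $C|W_N|^2$, because $x_{N,i}\in A_i$. By Lemma 1, both assertions will follow from

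$$N|W_N|^2\le C\sum_{N/2<t\le N}|W_t|^2\qquad(N\ge4).\tag{10}$$

Let $B^{k_*}$ be the largest power of $B$ not exceeding $N/4$, and put $h_k=B^{k_*-k}$ for $0\le k\le k_*$. Write $\rho_k,E_k,\omega_k,\overline W_k$ for the values at $h_k$, and $\overline V_k$ for the mean of $V_t$ over $J_{h_k}$. Put

$$\Gamma=\bigl(G(2h_0)/h_0\bigr)^{1/2},\qquad M_k=\max(\Gamma,\rho_0,\dots,\rho_k).$$

Since $\rho_{k_*}=|W_N|$ and $h_0>N/(4B)$, it suffices to prove that $M_{k_*}\le C\Gamma$.

Lemma 2 and (III) give $E_k\le CM_k$ and $\omega_k\le C(k+1)^{-a}$. Lemma 3 therefore implies

$$E_{k+1}\le\tfrac12E_k+C\omega_kM_k,\tag{11}$$

and by iteration $E_k\le C(k+1)^{-a}M_k$.

Let $1\le K<K'\le\min(2K,k_*)$ and $\varepsilon=K^{-a}M_{K'}$. In what follows, the indices of the means lie in $[K,K']$. Let $U_k$ be the orthogonal projection of $\overline W_k$ onto the closed elements, and let $R_k=\overline W_k-U_k$. The components of $\overline W_k$ add up to $(X_{N-h_k}-X_N)/h_k$, so $|R_k|\le E_k$. Also $|\overline V_k-\overline W_k|\le\omega_k\rho_k$ and $|\overline W_{k+1}-\overline W_k|\le\sqrt B\,E_k$. Thus

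$$|R_k|,\quad|\overline V_k-\overline W_k|,\quad|\overline W_{k+1}-\overline W_k|\ \le\ C\varepsilon.\tag{12}$$

For $l\ge k-1$, average (1) over $t\in J_{h_k}$ and $s\in J_{h_l}$. After telescoping, the left side is at least $-\max_sD(X_s,X_{N-h_k})/h_k\ge-C\varepsilon^2$. The right side equals

$$b(\overline V_k,\overline W_l-\overline W_k)-\frac1{h_k}\sum_{t\in J_{h_k}}b(V_t-\overline W_k,W_t-\overline W_k),$$

and the last term is at most $m(\omega_k\rho_k+E_k)E_k$ in absolute value. Hence

$$b(\overline V_k,\overline W_l-\overline W_k)\ge-C\varepsilon^2\qquad(l\ge k-1).$$

For $k<l$, add these inequalities for the pair $(k,l)$ and for the pairs $(j+1,j)$, $k\le j<l$. The result is

$$\sum_{j=k}^{l-1}b(\overline V_{j+1}-\overline V_k,\ \overline W_{j+1}-\overline W_j)\le C\varepsilon^2(l-k).$$

By (12), replacing $\overline V$ by $U$ changes the left side by at most $C\varepsilon^2(l-k)$. The same holds when we then replace $\overline W$ by $U$, because

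$$\sum_{j=k}^{l-1}b(U_{j+1}-U_k,R_{j+1}-R_j)=b(U_l-U_k,R_l)-\sum_{j=k}^{l-1}b(U_{j+1}-U_j,R_j).$$

So the closed elements $\xi_j=U_{j+1}-U_j$ satisfy the hypothesis of Lemma 4, with $C\varepsilon$ in place of $\varepsilon$.

Since $a>1-1/m$, we can fix $\beta$ with $1-2/m<\beta<\min(1,2a-1)$. Put $\delta=a-(1+\beta)/2>0$. Lemma 4 and (12) give $|\overline W_l-\overline W_K|\le CK^{-\delta}M_{K'}$ for $K\le l\le K'$. As $\rho_l\le|\overline W_l|+E_l$ and $|\overline W_K|\le\rho_K$, we conclude that

$$M_{K'}\le M_K+CK^{-\delta}M_{K'} .$$

Choose an integer $K_0$ with $CK_0^{-\delta}\le\frac12$, and apply this inequality with $K=2^jK_0$, $j=0,1,\dots$. The product $\prod_j\bigl(1-C(2^jK_0)^{-\delta}\bigr)^{-1}$ converges, so

$$M_{k_*}\le CM_{\min(K_0,k_*)}\le CB^{K_0/2}\,\Gamma .$$

This proves (10). ∎

**Theorem 2.** *Let $m\ge2$ and $0<a\le1-1/m$. There exist a separable Hilbert space $H$, closed linear subspaces $A_1,\dots,A_m$, a point $x_0$, and a function $f$ satisfying (I)–(III) with $S=T=H$, such that*

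$$\limsup_{n\to\infty}\,n\operatorname{dist}(x_n,A_1)^2=\limsup_{n\to\infty}\,nD(x_n,x_{n-1})=\infty .$$

**Proof.** It suffices to treat $a=1-1/m$. Put $\gamma=1-2/m$, so that $2a=1+\gamma$. In this proof $C,c$ depend only on $m$. We build finite-dimensional examples and then take their direct sum.

We first need vectors that are triangular for $b$ but, when $m\ge3$, far from orthogonal. They are weighted exponentials, as in Babenko's conditional bases ⁽⁴⁾. Their role is akin to that of McIntosh's example for sectorial forms ⁽⁵⁾.

Regard a complex Hilbert space as a real one with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. By (9), the value of the real form $b$ on $(\zeta^jy)_j$ and $(\zeta^jy')_j$ is

$$b_0(y,y')=c_m\operatorname{Re}\bigl(e^{\mathrm i\pi\gamma/2}\langle y,y'\rangle\bigr),\qquad c_m=\frac m{2\sin(\pi/m)} .$$

In particular $b_0(y,y)=m|y|^2/2$. Write

$$\Bigl(\frac{1+w}{1-w}\Bigr)^\gamma=\exp(2\gamma\operatorname{artanh}w)=\sum_{d\ge0}\tau_dw^d,$$

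and put $\tau_d=0$ for $d<0$. Then $\tau_0=1$ and $\tau_d\ge0$. The series is asymptotic to $2^\gamma(1-w)^{-\gamma}$ as $w\uparrow1$, so the Hardy–Littlewood Tauberian theorem gives $\sum_{d<k}\tau_d\ge ck^\gamma$ for $k\ge1$.

This function belongs to the Hardy class $H^1$, so $\tau_d\le C$. Its value at $e^{\mathrm i\theta}$, $0<\theta<\pi$, is $e^{\mathrm i\pi\gamma/2}\cot^\gamma(\theta/2)$. Hence the functions $y_k=e^{-\mathrm ik\theta}$, $k\ge1$, in $L^2\bigl((0,\pi),(\pi c_m)^{-1}\cot^\gamma(\theta/2)\,d\theta\bigr)$ satisfy

$$b_0(y_k,y_l)=\tau_{k-l},\qquad|y_k|^2=2/m.\tag{13}$$

Adjoin a vector $y_*$ of the same length, complex-orthogonal to all $y_k$. Fix integers $K,\nu\ge1$, and let $Y$ be the complex span of $y_*,y_1,\dots,y_K$. The operators

$$\Pi_kp=\tfrac m2\bigl(\langle p,y_*\rangle y_k+\langle p,y_k\rangle y_*\bigr)$$

on $Y$ are complex-linear and self-adjoint, and have norm 1.

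Let $q,\alpha\in(0,\frac14]$ be small constants depending only on $m$, and put $\alpha_k=\alpha(k+\nu)^{-a}$. Fix smooth functions $\chi,\vartheta:\mathbb R\to[0,1]$ as follows: $\chi$ is supported in $(\frac14,1)$ and equals 1 on $[\frac12,\frac34]$, while $\vartheta$ equals 1 near 0 and vanishes on $[1,\infty)$. For $u=(u_0,\dots,u_K)\in\mathbb R^{K+1}$ put $\chi_k=\chi(q^{-k}(u_0-1))$. On $\mathbb R^{K+1}\oplus Y$ define

$$F(u,p)=\tfrac12\bigl(|u|^2+|p|^2\bigr)-\tfrac12\sum_{k=1}^K\alpha_k\,\chi_k\,\vartheta(q^{-2k}|p|^2)\,\langle\Pi_kp,p\rangle.\tag{14}$$

The terms of the sum have disjoint supports. By scaling, the Hessian of the $k$-th term has norm at most $C\alpha_k$ and Lipschitz constant at most $C\alpha_kq^{-k}$. For small $\alpha$ we therefore have $\|F''-I\|\le\frac12$. For small $|p|$,

$$F(u,p)=\tfrac12|u|^2+\tfrac12\langle\Omega(u)p,p\rangle,\qquad\Omega(u)=I-\sum_k\alpha_k\chi_k\Pi_k .$$

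Put $Zu=u_0y_*+\sum_{k\ge1}q^{-k/2}u_ky_k$. For $\varepsilon>0$ consider the subspaces

$$A_i=\Bigl\{\Bigl(u,\ \varepsilon\sum_{i<l\le m}\zeta^l\,Zu\Bigr):u\in\mathbb R^{K+1}\Bigr\}.$$

Start the relaxation sequence for $F$ at $u=(2,0,\dots,0)$, $p=0$, and let $\varepsilon\to0$ with $K,\nu$ fixed.

By Lemma 1 with $z=0$, the iterates are bounded. Hence $p=O(\varepsilon)$ at every iterate, and $\nabla F=(u+O(\varepsilon^2),\Omega(u)p)$. At a step onto $A_i$ the increment of $\nabla F$ is orthogonal to $A_i$. Its second component is $O(\varepsilon)$, so its first component is $O(\varepsilon^2)$. Thus $u$ changes by $O(\varepsilon^2)$ per step, and the second component of $v_{t,i}$ is $\varepsilon\zeta^i\Omega(u)Zu+O(\varepsilon^3)$.

At the end of a cycle, $X_t=\nabla F(X_t)=(u^t,0)$. Adding the $m$ orthogonality relations, we find that for unit vectors $\phi\in\mathbb R^{K+1}$

$$\langle u^{t-1}-u^t,\phi\rangle=\varepsilon^2b_0\bigl(\Omega(u^{t-1})Zu^{t-1},Z\phi\bigr)+O(\varepsilon^4).$$

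Up to an error $O(\varepsilon^4)$ per step, this is Euler's scheme with step $\varepsilon^2$ for the smooth equation $-\langle\dot u,\phi\rangle=b_0(\Omega(u)Zu,Z\phi)$. It therefore converges to the solution on bounded time intervals. By (13), in the variables $r_k=q^{-k/2}u_k$ ($1\le k\le K$) the equation reads

$$-\dot u_0=u_0-\sum_{k,l}\alpha_k\chi_k\tau_{l-k}r_l,\qquad-\dot r_l=q^{-l}\sum_{k\ge l}\tau_{k-l}(r_k-\alpha_k\chi_ku_0).\tag{15}$$

Consider the maximal initial time interval on which $u_0>1$, $\dot u_0<0$ and $|r_l|<3\alpha_l$ for all $l$. The equations for the $r_l$ are triangular, so $r_l$ vanishes until $u_0$ reaches $1+q^l$. Hence the sum in the first equation has at most one nonzero term, $\alpha_k\chi_kr_k$, and $\frac12\le-\dot u_0\le3$. In particular, $u_0$ spends time at most $2q^k$ in $I_k=[1+q^{k+1},1+q^k]$.

While $u_0\in I_l$, we have $\dot r_l=q^{-l}(\alpha_l\chi_lu_0-r_l)$, so $0\le r_l\le2\alpha_l$. During this passage $\chi_l=1$ for time at least $q^l/12$. Thus at its end $r_l\ge e^{-2}\alpha_l/12\ge\alpha_l/90$.

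While $u_0\in I_k$ with $k>l$, we have $|\dot r_l|\le Cq^{-l}(k-l+1)\alpha_l$. The total later change of $r_l$ is therefore at most $C\alpha_l\sum_{j\ge1}(j+1)q^j$, which is below $\alpha_l/180$ for small $q$.

It follows that the interval can end only when $u_0=1$. This happens at a time $t_*\in[\frac13,2]$, and then $r_l\ge\alpha_l/180$ for all $l$. By (13),

$$|Zu(t_*)|^2\ge\frac2m\sum_{k\ge l}\tau_{k-l}r_kr_l\ge c\sum_{k=1}^K\alpha_k^2\sum_{d<k}\tau_d\ge c\sum_{k=1}^K\frac{k^\gamma}{(k+\nu)^{1+\gamma}} .$$

The last sum tends to infinity with $K$. For $n=m\lfloor t_*/\varepsilon^2\rfloor$ we have $\operatorname{dist}(x_n,A_1)=\varepsilon\bigl(|Zu(t_*)|+o(1)\bigr)$. So for each $\nu$ we can choose $K$, and then $\varepsilon$, such that some multiple $n_\nu\ge\nu$ of $m$ satisfies

$$q^{2\nu}\,n_\nu\operatorname{dist}(x_{n_\nu},A_1)^2\ge\nu.\tag{16}$$

Denote the resulting function (14) by $F_\nu$. Let $H$ be the Hilbert sum over $\nu$ of the spaces just constructed, and let $A_i$ now be the Hilbert sum of the corresponding subspaces. Put

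$$f(x)=\sum_\nu q^{2\nu}F_\nu(q^{-\nu}x^{(\nu)}).$$

Let the $\nu$-th component of $x_0$ be $q^\nu$ times the $\nu$-th starting point. Each $F_\nu$ vanishes at 0 together with its gradient. The bounds after (14) show that $f$ is twice continuously differentiable, that $\|f''-I\|\le\frac12$, and that

$$\|f''(x)-f''(y)\|\le C\sup_{j\ge1}j^{-a}\min(1,q^{-j}|x-y|)\le C\ln^{-a}(e+1/|x-y|).$$

Thus (II) and (III) hold, and (I) follows from strong convexity. The projections act componentwise, so (16) gives $n_\nu\operatorname{dist}(x_{n_\nu},A_1)^2\ge\nu$ in $H$. Finally, $x_{n_\nu+1}\in A_1$, whence $D(x_{n_\nu+1},x_{n_\nu})\ge\frac14\operatorname{dist}(x_{n_\nu},A_1)^2$. ∎

**Remark.** Below the threshold, the loss is smaller than any power of $n$. If (III) is replaced by uniform continuity of $f''$ on $T$, the left side in Theorem 1 is $O(n^{-1+\epsilon})$ for every $\epsilon>0$.

Indeed, Lemma 2 then gives $\omega_k\to0$ uniformly in $N$, and (11) gives $E_k\le o(1)M_k$. Since $\rho_{k+1}\le\rho_k+\sqrt B\,E_k$, we have $M_{k+1}\le(1+o(1))M_k$. Hence $M_{k_*}^2=O(N^\epsilon)\,\Gamma^2$.

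We now apply Theorem 1 to the three kinds of distance treated in ⁽¹⁾.

**1.** For $f(x)=|x|^2/2$ the method is that of cyclic metric projections, and (I)–(III) hold for every $a$ and all closed convex sets with a common point. The order $1/n$ for the squared distances is classical for two sets, where the steps decrease. It was also known for any number of linear subspaces ⁽⁶⁾, ⁽⁷⁾. For $m\ge3$ general convex sets, the best earlier bound without regularity assumptions that I know of has order $n^{-1/2}$ ⁽⁸⁾.

In this case a short argument gives an explicit constant. Put $r=|x_0-z|>0$ and $\delta_t=|X_t-X_{t-1}|$. Now $\sigma\le0$, so for $t\ge2$ identities (3) and (4) with $s=t-1$ give

$$\delta_t^2\le m|W_t||W_t-W_{t-1}|,\qquad|W_t-W_{t-1}|^2\le\delta_{t-1}^2-\delta_t^2 .$$

Since $\sum|W_t|^2\le r^2$, it follows that $\sum_{t>p}\delta_t^2\le mr\delta_p$ for $p\ge1$. The numbers $s_p=(mr)^{-2}\sum_{t>p}\delta_t^2$ therefore satisfy $s_p+s_p^2\le s_{p-1}$, and $s_0\le1/m\le\frac12$. So $1/s_p\ge1/s_{p-1}+\frac23$ whenever $s_p>0$, and $s_p\le3/(2p+6)$.

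The $\delta_t$ do not increase, so the choice $p=\lfloor N/2\rfloor$ gives $\delta_N\le\sqrt6\,mr/N$. Also $|W_N|^2\le|X_{N-1}-z|^2-|X_N-z|^2\le2r\delta_N$. Hence, after $N$ cycles,

$$\max_i\operatorname{dist}(X_N,A_i)^2\le m|W_N|^2\le\frac{5m^2|x_0-z|^2}{N}.$$

No better order holds uniformly in the sets. Let $A_1$ and $A_2=\dots=A_m$ be two lines through the origin at the angle $\theta=N^{-1/2}$, and let $x_0\in A_2$ be a unit vector. Then $\operatorname{dist}(X_N,A_1)^2=\cos^{4N}\theta\,\sin^2\theta\sim e^{-2}/N$.

**2.** Let $H$ be finite-dimensional, and let $f''$ be positive definite and locally Hölder continuous on $S$. Suppose that (I) holds and that $\{x\in S:D(z,x)\le D(z,x_0)\}$ is compact. Taking its convex hull as $T$, we see that Theorem 1 applies for every $m$. If $f''$ is only continuous and positive definite, the Remark applies.

The earlier rates for non-quadratic kernels closest to ours use more structure in the sets. Linear rates were obtained for regular pairs of subspaces in ⁽⁹⁾, and for affine sets under greedy or random control in ⁽¹⁰⁾. Sublinear rates for two blocks of linear constraints, with the entropy as the main case, were obtained in ⁽¹¹⁾, ⁽¹²⁾.

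**3.** Let $f(x)=\sum_jx_j\ln x_j$ on the open positive orthant $S$ of $\mathbb R^d$, and suppose that the sets have a common point $z$ with positive coordinates. Condition (I) holds because the derivative of $x\ln x$ at zero is $-\infty$. The level sets of $D(z,\cdot)$ are compact in $S$. Hence cyclic entropy projections onto arbitrary closed convex sets containing $z$ satisfy Theorem 1, with a constant depending only on $m$, $z$ and $x_0$. The case in which every common point has a zero coordinate is not covered.

## REFERENCES

¹ L. M. Bregman, A relaxation method for finding a common point of convex sets and its application to optimization problems, *Dokl. Akad. Nauk SSSR* (1966).

² O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. ICML* (2013).

³ M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton, 1983.

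⁴ K. I. Babenko, On conjugate functions, *Dokl. Akad. Nauk SSSR*, **62**, 157 (1948).

⁵ A. McIntosh, On the comparability of $A^{1/2}$ and $A^{*1/2}$, *Proc. Amer. Math. Soc.*, **32**, 430 (1972).

⁶ S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, *Numer. Algorithms*, **94** (2023).

⁷ W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong, Nearly optimal bounds for cyclic forgetting, *Proc. NeurIPS* (2023).

⁸ I. Evron et al., Continual learning in linear classification on separable data, *Proc. ICML* (2023).

⁹ C. Bargetz, E. Medjic, On the rate of convergence of iterated Bregman projections and of the alternating algorithm, arXiv:1905.00605.

¹⁰ V. Kostic, S. Salzo, The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704.

¹¹ F. Léger, A gradient descent perspective on Sinkhorn, *Appl. Math. Optim.*, **84** (2021).

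¹² G. Peyré, Robust sublinear convergence rates for iterative Bregman projections, arXiv:2602.01372.
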